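# Global Optimization via a Single Stochastic Gradient Run: Exact Rates on Compact Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy Oriented Progression (GOP) averages boundary points of the feasible region. Its $O(1/n)$ rate is local, and its global guarantee needs a growing set of starting points. In this paper, we determine how fast one run can reach the global minimizer when noisy gradients are observed only at the current iterate and the steps are $O(n^{-a})$, $0<a\le1$. The objective lies in a known compact family of smooth functions, each with a unique, interior, nondegenerate global minimizer. The answer depends on one integer $\nu$, assumed finite: the number of derivatives at the minimizer that certify, within the family, that it is global. For $\nu\ge2$, the optimal mean squared error has order

$$\frac1n\left(\frac{n^a}{\log n}\right)^{\frac{2\nu-4}{2\nu-1}}.$$

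One algorithm attains this rate at every member under noise of bounded variance. Under Gaussian noise, no method with such steps and a polynomial rate on the whole family improves it at any member. Thus $O(1/n)$ is attainable exactly when the gradient and Hessian certify optimality. For $\nu\ge3$ we also find the exact trade-off between mean-square and almost sure exponents. Finally, the loss disappears in distribution. Without knowledge of the family, one run of boundary averages has the limit law of the offline M-estimator for every $C^3$ objective with such a minimizer, under a standard continuity condition on the noise.

## 1. Introduction

Stochastic gradient methods are well understood inside one basin. Near a nondegenerate minimum, the recursion of Robbins & Monro (1951), with suitably scaled steps of order $1/n$, has mean squared error $O(1/n)$. For a multimodal objective, that minimum may be the wrong one. Annealing restores global convergence, but only at a logarithmic rate (Gelfand & Mitter, 1991; Pelletier, 1998).

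Li, Chen & Wu (2026) proposed GOP to combine exploration with fast convergence. Building on the strategic law of large numbers (Chen et al., 2026), they take the iterate to be the running mean of boundary points selected by the stochastic gradient. Under an alignment condition, they obtain the rate $O(1/n)$ conditionally on staying in a basin. They obtain global convergence by letting the number of starting points grow. This leaves open whether one such run can be both global and fast, and how fast it can be.

We answer this for all methods with polynomially decaying steps, whatever directions, memory or randomization they use. The obstruction is statistical. A run that converges quickly sees the objective only in a shrinking neighborhood of its limit, so it learns only a few derivatives there. If those derivatives are also consistent with a spurious minimum, the run cannot know that it should leave.

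Our algorithm, Audited Oriented Progression (AOP), alternates between two phases.

**Tracking:** The running mean of boundary points follows a stochastic Newton recursion.

**Auditing:** At rare random times, the iterate probes neighborhoods of doubling radius until the data identify the global basin. The search therefore goes from narrow to wide.

The following heuristic explains the rate. Suppose that $\nu$ derivatives are needed to exclude a spurious minimum. An excursion of radius $R$ takes about $n^aR$ steps. It gathers information $n^aR^{2\nu-1}$ about the $\nu$-th derivative and incurs total squared error $n^aR^3$. A polynomially small error probability requires information of order $\log n$. Random timing spreads the cost to $n^aR^3/(n\log n)$ per iteration. Eliminating $R$ gives the formula in the abstract.

### 1.1. Contributions

All objectives below have a unique, interior, nondegenerate global minimizer. The first two results concern a known compact smooth family with finite $\nu$. Upper bounds need bounded noise variance, and lower bounds are for Gaussian noise.

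- **Exact Rate:** We prove matching upper and lower bounds, including the logarithmic factor, at each objective with $\nu\ge2$ (Theorem 3.5). AOP adapts to $\nu$.
- **Exact Trade-off:** For $\nu\ge3$, we determine the attainable pairs of mean-square and almost sure exponents, up to the boundary of that region (Theorem 3.6).
- **Fast Methods Get Trapped:** Any method with $O(1/n)$ steps and mean squared error $O(n^{-\beta})$ on quadratics, for some $\beta>3/5$, converges with positive probability to each nondegenerate interior local minimum of each $C^3$ objective. The threshold $3/5$ is sharp (Corollary 3.7).
- **Inference from One Run:** One boundary-averaging method, depending only on the feasible region, is asymptotically linear around the global minimizer of every such $C^3$ objective (Theorem 3.8).

These results concern the number of gradient observations. We make no claim of computational efficiency.

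### 1.2. Related Literature

**Global Stochastic Optimization.** Yakowitz (1993) and Dippon (1998) obtain global convergence at local rates by combining stochastic approximation with a separate global estimate. In our setting, every observation must be taken at the iterate whose error is measured. The closest single-trajectory result that we know is by Engquist, Ren & Yang (2022). They prove an algebraic rate in probability using exact gradients, exact function values and uniform jumps across the domain. They also note that a method visiting every region cannot have summable error probabilities. Ozgul et al. (2026) study learning rate decay for block-separable objectives, and Kontoyiannis & Meyn (2026) study restarted Langevin methods. Zhu et al. (2016) give instance-wise rates for convex problems. To our knowledge, no matching bounds were known for the anytime error of a decaying-step trajectory in the presence of spurious minima.

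**Adaptive Design.** Our change of measure follows Lai & Robbins (1985) and Graves & Lai (1997). That a design can converge too fast to identify a parameter is known from Wu (1981), Lai & Robbins (1982) and dynamic pricing (Broder & Rusmevichientong, 2012). AOP uses three known devices: the Newton-type recursion of Lai & Robbins (1979), sigma-delta error feedback (see Daubechies & DeVore, 2003), and the median of means (Nemirovski & Yudin, 1983). The new ingredients are the certificate order, the inequality linking it to step size and risk, and the audit that attains the resulting bound.

## 2. Preliminaries

### 2.1. Problem Setting

We minimize $G(\theta)=\mathbb E[g(\theta,X)]$ over a compact convex set $\Gamma\subset\mathbb R^d$ with nonempty interior. After rescaling, $\Gamma$ has diameter one. At step $n$ we observe

$$Y_n=\nabla G(\theta_{n-1})+\xi_n .$$

A *method* starts at a given $\theta_0\in\Gamma$ and chooses $\theta_n\in\Gamma$ as a measurable function of $Y_1,\dots,Y_n$ and an independent random seed. Let $(\mathcal F_n)$ be a filtration containing this information, with the seed in $\mathcal F_0$.

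**Assumption 2.1.** $E[\xi_n\mid\mathcal F_{n-1}]=0$ and $E[\|\xi_n\|^2\mid\mathcal F_{n-1}]\le\sigma^2$.

By *Gaussian noise* we mean i.i.d. $\xi_n\sim\mathcal N(0,\sigma_0^2I_d)$ with $\sigma_0>0$.

A method has *step exponent* $a$ if $\|\theta_n-\theta_{n-1}\|=O(n^{-a})$ almost surely. It is an *averaging method* if, like GOP, it satisfies

$$\theta_n=\theta_{n-1}+\frac{Z_n-\theta_{n-1}}{n+1},\qquad Z_n\in\partial\Gamma. \tag{1}$$

Averaging methods have step exponent one.

**Definition 2.2.** A function $G\in C^2(\Gamma)$ is *regular* if it has a unique global minimizer $\theta_G$, this point is interior, and $H_G=\nabla^2G(\theta_G)$ is positive definite. A *model* is a nonempty set $\mathcal K$ of regular functions that is compact in $C^2(\Gamma)$. A model is *smooth* if it is also bounded in $C^k(\Gamma)$ for every $k$.

Nothing is assumed about the other critical points. For example, let $\mathcal K_m$ consist of the functions $F$ such that:

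- $\|F\|_{C^2}\le m$ and $\nabla^2F$ is $m$-Lipschitz;
- $F(\theta)-F(\theta_F)\ge\|\theta-\theta_F\|^2/m$ on $\Gamma$, for some $\theta_F\in\Gamma$ at distance at least $1/m$ from $\partial\Gamma$.

By the Arzelà–Ascoli theorem, $\mathcal K_m$ is a model for large $m$. Every regular $C^3$ function belongs to some $\mathcal K_m$. A nonempty intersection of $\mathcal K_m$ with a finite-dimensional space of smooth functions is a smooth model.

**Definition 2.3** (Certificate Order)**.** Let $G$ belong to a smooth model $\mathcal K$. Its *order* $\nu(G)$ is the least $k\ge1$ such that, for all $F\in\mathcal K$,

$$D^iF(\theta_G)=D^iG(\theta_G)\ \text{ for }1\le i\le k\quad\Longrightarrow\quad\theta_F=\theta_G .$$

If there is no such $k$, then $\nu(G)=\infty$.

Section 4 shows that all orders are finite in smooth models of analytic functions, and computes several examples.

### 2.2. Notation

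We write $e_n=\|\theta_n-\theta_G\|$. For regular $G$, the excess loss $G(\theta_n)-G(\theta_G)$ lies between two positive multiples of $e_n^2$. The *depth* of a point of $\Gamma$ is its distance to $\partial\Gamma$, and $\mathcal B(x,r)$ is a closed Euclidean ball. We set

$$\Delta(F,G)=\|\theta_F-\theta_G\|+\|H_F-H_G\|.$$

The symbols $E_s$ and $P_s$ denote conditioning on $\mathcal F_s$. The symbols $E_G$ and $P_G$ refer to the run with objective $G$. Constants $C$ may change from line to line, but never depend on the time or the audit index.

## 3. Theory and Algorithms

### 3.1. Audited Oriented Progression (AOP) Algorithm

Fix a model $\mathcal K$, exponents $a,b\in(0,1]$ and a number $\kappa\in(0,1/4]$. The main theorem uses $b=1$ and $\kappa=1/4$.

The map $F\mapsto(\theta_F,H_F)$ is continuous on $\mathcal K$. By compactness, there are $\lambda,\Lambda,\rho>0$ such that every $F\in\mathcal K$ satisfies

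$$H_F\succeq\lambda I,\qquad \sup_\Gamma\|\nabla^2F\|\le\Lambda,\qquad \mathcal B(\theta_F,3\rho)\subset\Gamma,\qquad \sup_{\mathcal B(\theta_F,2\rho)}\|\nabla^2F-H_F\|\le\frac{\kappa\lambda}2 .$$

Only $\rho$ depends on $\kappa$. Put $\eta=\kappa\min(\lambda,\rho)/2$ and $V=(1+\sigma^2/\lambda^2)^{1/2}$.

**Tracking with reference $F\in\mathcal K$.** At the starting time $s$, set $u_s=0$. For $n>s$, let $Z_n$ be the point where the ray from $\theta_F$ in direction $u_{n-1}$ meets $\partial\Gamma$. If $u_{n-1}=0$, use a fixed boundary point. Update $\theta_n$ by (1), and set

$$u_n=u_{n-1}+W_n-Z_n,\qquad W_n=\begin{cases}\theta_{n-1}-H_F^{-1}Y_n,&\|\theta_{n-1}-\theta_F\|\le\rho,\\ \theta_F,&\text{otherwise.}\end{cases} \tag{2}$$

**Audit times.** Let $N_j=2^{12^j}$. Using the seed, draw $\tau_j\in\{N_j,\dots,N_j^2\}$ with probabilities proportional to $1/t$. Then

$$P(\tau_j=t)\le\frac1{t\log N_j}. \tag{3}$$

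Audit $j$ starts at time $\tau=\tau_j$ and uses

$$x=\theta_\tau,\qquad v=\tau^a,\qquad q=\lceil j^{1/(d+2)}\rceil,\qquad \ell=\lceil16\log N_{j+2}\rceil .$$

**Steering to an interior point $p$.** If $a=1$, apply (1) with $Z_n$ the boundary point beyond $p$ on the ray from $\theta_{n-1}$ through $p$. If $\theta_{n-1}=p$, any boundary point may be used. If $a<1$, move straight toward $p$ by $\min(1/v,\|p-\theta_{n-1}\|)$. *Arrival* is the first time at which $\|\theta_n-p\|\le1/(n+1)$.

**Probing at radius $R$.** Let $K(R)=\min\{q,\lceil\log v/\log(1/R)\rceil\}$, with $K(1)=q$. Let $\mathcal P_R$ consist of the points of the grid

$$x+\frac{R}{K(R)}\{-K(R),\dots,K(R)\}^d$$

that lie in $\Gamma$ and have depth at least $1/q$. For each $p\in\mathcal P_R$ in turn, steer to $p$. After arrival, keep steering to $p$ while collecting $\ell$ blocks of $\lceil vR^b/\ell\rceil$ observations. Let $\hat g(p)$ be the coordinatewise median of the block means. Define

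$$\varepsilon_R=\sqrt d\,(2\sigma+\Lambda)\sqrt{\frac{\ell}{vR^b}},\qquad \mathcal C_R=\{F\in\mathcal K:\|\nabla F(p)-\hat g(p)\|\le\varepsilon_R\ \text{for all }p\in\mathcal P_R\}.$$

**Algorithm 1** Audited Oriented Progression (AOP)

```
 1: Input: region Γ, model K, noise bound σ, parameters a, b, κ, start θ_0.
 2: Draw the audit times. Until the first audit, use (1) with any Z_n.
 3: for j = j_0, j_0 + 1, ... do
 4:    At time τ_j, record the current iterate x.
 5:    for R = powers of two in [v^(-1/2), 1], in increasing order do
 6:       Probe at radius R and form C_R.
 7:       if C_R is nonempty and has Δ-diameter at most η then break
 8:    end for
 9:    Choose F_j in the last C_R (any member of K if C_R is empty).
10:    If x has depth at least 1/q, steer to x until arrival.
11:    Call the current time S_j. Track with reference F_j until τ_(j+1).
12: end for
```

The index $j_0$ is the constant from Lemma 3.2. The choice in line 9 can be made measurably, because $\mathcal K$ is a compact metric space and the constraints are closed. When $a=1$, AOP is an averaging method.

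### 3.2. Analysis of the Updating Mechanism

In Lemmas 3.1–3.3, $G\in\mathcal K$ and Assumption 2.1 holds. All proofs are in Appendix A. The first lemma shows that tracking works from any position once the reference is accurate.

**Lemma 3.1.** *Suppose that tracking with reference $F$ starts at a stopping time $s\ge1$, and that $\Delta(F,G)\le\eta$. Then, for the times $n\ge s$ of this tracking phase:*

*(i) $(E_se_n^2)^{1/2}\le2e_s(s/n)^{3/4}+4Vn^{-1/2}$.*

*(ii) With conditional probability at least $1-6V^2s^{-1/3}$, we have $e_n\le2e_s(s/n)^{3/4}+4n^{-1/3}$ for all such $n$.*

*(iii) $E_s\|u_n\|\le(V^2/\rho+2V)\,n^{1/3}$.*

Let $\mathcal E_j$ be the event that $\|\hat g(p)-\nabla G(p)\|\le\varepsilon_R$ for every probe made in audit $j$. Let $R^*$ be the last radius used in that audit.

**Lemma 3.2.** *There is $j_0$, depending only on $\Gamma,\mathcal K,\sigma,a,b,\kappa$, such that for $j\ge j_0$:*

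*(i) $S_j\le2^j\tau_j\le N_{j+1}^{1/4}$. If $a<1$, then $S_j\le2\tau_j$. In particular, AOP has step exponent $a$.*

*(ii) $\|\theta_n-x\|\le4\sqrt d\,R^*$ during the audit.*

*(iii) $P_{\tau_j}(\mathcal E_j^c)\le1/N_{j+2}$, and $\Delta(F_j,G)\le\eta$ on $\mathcal E_j$.*

The certificate order determines how early an audit stops.

**Lemma 3.3.** *Let $\mathcal K$ be smooth, let $\bar\nu=\max(\nu(G),2)$ be finite, and put*

$$R_n=\left(\frac{\log n}{n^a}\right)^{1/(2\bar\nu-2+b)} .$$

*There are $r_0,C>0$ such that, for all large $j$ and with $\tau=\tau_j$, on the event $\mathcal E_j\cap\{e_\tau\le r_0\}$ we have*

$$R^*\le CR_\tau,\qquad S_j-\tau\le\min\{\tau,\ C\tau^aR_\tau^b\},\qquad \|\theta_{S_j}-\theta_\tau\|\le1/\tau .$$

The last lemma applies to every method. Part (i) limits what a run can learn. Part (ii) shows that, with small steps, learning must be paid for in squared error.

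**Lemma 3.4.** *Let $k\ge2$, $\alpha=3/(2k-1)$ and $a\in(0,1]$. Let $G$ be regular, and let $F-G\in C^k(\Gamma)$ have vanishing derivatives of orders $1,\dots,k-1$ at $\theta_G$. Put $J_N=\sum_{1\le n<N}e_n^{2k-2}$.*

*(i) Under Gaussian noise, there is $C$ such that, for all $N\le\infty$, all $t>0$ and every event $A$ determined by the run up to time $N$,*

$$P_G(A\cap\{J_N\le t\})^2\le e^{C(1+t)}P_F(A).$$

*(ii) If $L\ge1$ and $\|\theta_n-\theta_{n-1}\|\le Ln^{-a}$ for all $n$, then for every power of two $N$,*

$$J_N^{\alpha}\le16L\sum_{1\le n<N}n^{-a(1-\alpha)}e_n^2 .$$

### 3.3. Theoretical Results on Convergence

Define $r_n(a,1)=1/n$ and

$$r_n(a,\nu)=\frac1n\left(\frac{n^a}{\log n}\right)^{\frac{2\nu-4}{2\nu-1}},\qquad \nu\ge2 .$$

**Theorem 3.5** (Exact Rate)**.** *Let $\mathcal K$ be a smooth model whose members all have finite order, and let $a\in(0,1]$.*

*(i) Under Assumption 2.1, AOP with $b=1$ satisfies, for every $G\in\mathcal K$ and every starting point,*

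$$E\|\theta_n-\theta_G\|^2=O\big(r_n(a,\nu(G))\big).$$

*Moreover, $\theta_n\to\theta_G$ almost surely.*

*(ii) Under Gaussian noise, consider any method with step exponent $a$. Suppose that, for each $F\in\mathcal K$, there is $c_F>0$ with $E_F\|\theta_n-\theta_F\|^2=O(n^{-c_F})$. Then, for every $G\in\mathcal K$ with $\nu(G)\ge2$,*

$$\limsup_{n\to\infty}\frac{E_G\|\theta_n-\theta_G\|^2}{r_n(a,\nu(G))}>0 .$$

In particular, under Gaussian noise, a method with step exponent $a$ can have rate $O(1/n)$ throughout such a model if and only if every order is at most two. At higher orders, mean-square and pathwise accuracy compete with each other.

**Theorem 3.6** (Exact Trade-off)**.** *Let $\mathcal K$ and $a$ be as in Theorem 3.5, let the noise be Gaussian, and let $\nu=\nu(G)\ge3$. Call $(\beta,\gamma)\in[0,\infty)^2$ attainable if some method with step exponent $a$ converges in probability to the global minimizer of every member of $\mathcal K$ and satisfies*

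$$E_Ge_n^2=O(n^{-\beta}),\qquad e_n=O(n^{-\gamma})\quad P_G\text{-almost surely}.$$

*Every attainable pair satisfies*

$$\beta\le1-a\,\frac{2\nu-4}{2\nu-1},\qquad \gamma\le\frac1{2\nu-2},\qquad \beta+(2\nu-4)\gamma\le1 . \tag{4}$$

*Conversely, every pair satisfying all three inequalities strictly is attained by AOP. The last two inequalities are necessary even without a restriction on the steps.*

The next consequence does not refer to a model.

**Corollary 3.7** (Fast Methods Get Trapped)**.** *Let $\bar\theta$ be an interior local minimum of $F\in C^3(\Gamma)$ with positive definite Hessian. Let $G$ be the quadratic Taylor polynomial of $F$ at $\bar\theta$, and let the noise be Gaussian. Suppose that a method, when run on $G$, has one of the following properties:*

- *$e_n=O(n^{-\gamma})$ almost surely for some $\gamma>1/4$;*
- *it has step exponent $a\in(0,1]$, and $E_Ge_n^2=O(n^{-\beta})$ for some $\beta>1-2a/5$.*

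*Then $P_F(\theta_n\to\bar\theta)>0$. Neither threshold can be lowered.*

The audits that dominate the mean squared error occupy any given time with vanishing probability. They can therefore be made invisible in the limit law.

**Theorem 3.8** (Inference from One Run)**.** *There is an averaging method, depending only on $\Gamma$, with the following property. For every regular $G\in C^3(\Gamma)$, every starting point, and all noise satisfying Assumption 2.1 for some finite $\sigma$,*

$$\sqrt n\,(\theta_n-\theta_G)=-H_G^{-1}\frac1{\sqrt n}\sum_{t=1}^n\xi_t+o_P(1). \tag{5}$$

*Suppose also that $Y_n=\nabla g(\theta_{n-1},X_n)$ with i.i.d. $X_n$, and that $\theta\mapsto\nabla g(\theta,X)$ is continuous in mean square at $\theta_G$. Then, with $\Sigma=\operatorname{Cov}(\nabla g(\theta_G,X))$,*

$$\sqrt n\,(\theta_n-\theta_G)\Rightarrow\mathcal N(0,H_G^{-1}\Sigma H_G^{-1}).$$

## 4. Examples

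**Benign landscapes.** Suppose that no member of a smooth model has a nondegenerate local minimum other than its global minimizer. Then $\nu\le2$ by definition. Thus the absence of spurious minima, as in the literature following Ge et al. (2015), gives the rate $O(1/n)$.

**Analytic models.** If the members of a smooth model are real-analytic in the interior of $\Gamma$, then every order is finite. Otherwise there would be $F_k\in\mathcal K$ matching $k$ derivatives of $G$ at $\theta_G$, with $\theta_{F_k}\ne\theta_G$. Each $F_k$ is strongly convex on $\mathcal B(\theta_{F_k},2\rho)$ and has a critical point at $\theta_G$. Hence $\|\theta_{F_k}-\theta_G\|\ge2\rho$. A limit point $F$ of $(F_k)$ then has $\theta_F\ne\theta_G$. But $F-G$ is constant by analyticity, a contradiction.

To bound orders from below, we break a tie. Let a smooth $G_0$ have exactly two global minimizers $y$ and $z$, both interior and nondegenerate. Let $h$ be smooth and vanish at $y$ together with its derivatives of order less than $D$, where $D\ge3$. Assume that $h(z)>0$.

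For small $t>0$, the minimizers of $G_0\pm th$ lie in small balls about $y$ and $z$, on which both functions are strongly convex. Comparing values shows that $G_0+th$ is regular with minimizer $y$, while $G_0-th$ is regular with minimizer near $z$. Hence $\nu(G_0+th)\ge D$ in every smooth model containing both functions.

**Polynomials.** Consider the polynomials of degree at most $D$ in $\mathcal K_m$, with $D\ge4$. Their orders are at most $D$. Choose affine coordinates $(w,w')\in\mathbb R\times\mathbb R^{d-1}$ in which $(0,0)$ and $(1,0)$ are interior. Taking $G_0=w^2(1-w)^2+\|w'\|^2$ and $h=w^D$ shows that the largest order equals $D$ for large $m$.

**Rastrigin functions with unknown coefficients.** On $[-5.12,5.12]^d$, before rescaling, consider the span of $1$ and the functions $w$, $w^2$, $\cos2\pi w$, $\sin2\pi w$ of each coordinate $w$. Intersect this span with $\mathcal K_m$. Four derivatives at a point determine a member up to a constant, so $\nu\le4$.

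Let $G_0$ have the term $(w-\frac12)^2-10\cos2\pi w$ in its first coordinate and the usual Rastrigin terms in the others. It has exactly two global minimizers, both nondegenerate, with first coordinates $w_0$ and $1-w_0$. Taking $h=\cos2\pi(w-w_0)-1+2\pi^2(w-w_0)^2$ shows that the largest order equals $4$ for large $m$.

*Table 1.* Optimal single-run rates with $O(1/n)$ steps.

| Order $\nu$ | Example | Mean squared error | Supremum of a.s. exponents |
|---|---|---|---|
| $3$ | a quadratic that mimics a spurious minimum | $n^{-3/5}(\log n)^{-2/5}$ | $1/4$ |
| $4$ | hardest quartic or Rastrigin member | $n^{-3/7}(\log n)^{-4/7}$ | $1/6$ |
| $D\ge4$ | hardest polynomial of degree $D$ | $(\log n/n)^{3/(2D-1)}/\log n$ | $1/(2D-2)$ |

## 5. Conclusion and Discussion

### 5.1. Summary

On a compact smooth model of finite order, the cost of global convergence from one run is set by the number of derivatives that certify the minimizer. Two derivatives permit the classical rate $1/n$. Each further derivative makes the optimal rate polynomially slower. For $1/n$ steps, averaging boundary points loses nothing in order compared with arbitrary methods. The same update also supports root-$n$ inference at the global minimizer.

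### 5.2. Future Work

AOP searches over the model in each audit, and our constants and burn-in times can be very large. It remains open to find tractable audits for structured models and to identify the sharp constant in Theorem 3.5. Degenerate, multiple and boundary minimizers are not covered. Our lower bounds also do not apply when gradients may be sampled away from the reported iterate.

## A. Theory and Proofs

### A.1. Proof of Lemma 3.1

**Contraction.** Define $T(\theta)=\theta-H_F^{-1}\nabla G(\theta)$ if $\|\theta-\theta_F\|\le\rho$, and $T(\theta)=\theta_F$ otherwise. We claim that, on all of $\Gamma$,

$$\|T(\theta)-\theta_G\|\le\kappa\|\theta-\theta_G\|,\qquad \|T(\theta)-\theta_F\|\le\rho . \tag{6}$$

In the first case, $\|\theta-\theta_G\|\le2\rho$ and

$$T(\theta)-\theta_G=H_F^{-1}(H_F-\bar H)(\theta-\theta_G),$$

where $\bar H$ is the mean of $\nabla^2G$ over the segment $[\theta_G,\theta]$. Since $\|H_F-\bar H\|\le\eta+\kappa\lambda/2\le\kappa\lambda$, the first bound follows. The second follows from $2\kappa\rho+\eta\le\rho$. In the other case, $\|\theta_F-\theta_G\|\le\kappa\rho/2\le\kappa\|\theta-\theta_G\|$. This proves (6).

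**Drift.** Write $W_n=T(\theta_{n-1})+\zeta_n$, where

$$\zeta_n=-H_F^{-1}\xi_n\,I\{\|\theta_{n-1}-\theta_F\|\le\rho\},\qquad M_n=\sum_{t=s+1}^n\zeta_t .$$

The point $Z_n$ is $\mathcal F_{n-1}$-measurable. The vector $Z_n-\theta_F$ points along $u_{n-1}$ and has length at least $3\rho$. By (6),

$$\langle u_{n-1},T(\theta_{n-1})-Z_n\rangle\le-2\rho\|u_{n-1}\|.$$

Also $\|T(\theta_{n-1})-Z_n\|\le1$, because both points lie in $\Gamma$. Therefore

$$E_{n-1}\|u_n\|^2\le\|u_{n-1}\|^2-4\rho\|u_{n-1}\|+V^2,\qquad E_{n-1}\|M_n\|^2\le\|M_{n-1}\|^2+V^2. \tag{7}$$

Summing (1) and (2) gives

$$(n+1)(\theta_n-\theta_G)=(s+1)(\theta_s-\theta_G)+\sum_{t=s}^{n-1}\big(T(\theta_t)-\theta_G\big)+M_n-u_n . \tag{8}$$

**A recursion.** Let $p\in[1/2,1]$ and $B\ge0$. Suppose that nonnegative numbers $x_n$ satisfy

$$(n+1)x_n\le(s+1)x_s+\frac14\sum_{t=s}^{n-1}x_t+B(n+1)^p .$$

We have $\sum_{t=s}^{n-1}(t+1)^{-3/4}\le4(n^{1/4}-s^{1/4})$ and $\sum_{t<n}(t+1)^{p-1}\le2n^p$. Induction on $n$ therefore gives

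$$(n+1)x_n\le(s+1)x_s\Big(\frac{n+1}s\Big)^{1/4}+2B(n+1)^p .$$

Hence

$$x_n\le2x_s(s/n)^{3/4}+2Bn^{p-1}. \tag{9}$$

**Part (i).** By (7), both $E_s\|u_n\|^2$ and $E_s\|M_n\|^2$ are at most $V^2n$. Take conditional $L^2$ norms in (8) and use (6). Then apply (9) with $p=1/2$ and $B=2V$.

**Part (ii).** Let $Q_n$ be either $\|u_n\|^2$ or $\|M_n\|^2$. By (7),

$$n^{-4/3}Q_n+V^2\sum_{t>n}t^{-4/3}$$

is a nonnegative supermartingale with initial value at most $3V^2s^{-1/3}$. By the maximal inequality, with the stated probability both $\|u_n\|$ and $\|M_n\|$ stay at most $n^{2/3}$. On that event, apply (9) pathwise with $p=2/3$ and $B=2$.

**Part (iii).** Let $m=\lceil n^{2/3}\rceil$. If $n-s\le m$, then $E_s\|u_n\|\le V\sqrt m$. Otherwise, summing (7) gives $4\rho\sum_{t=s}^{n-1}E_s\|u_t\|\le V^2n$. So some $t\in[n-m,n-1]$ has $E_s\|u_t\|\le V^2n/(4\rho m)$. By (7) and Jensen's inequality, $E_t\|u_n\|\le\|u_t\|+V\sqrt m$. The claim follows. ∎

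### A.2. Proof of Lemma 3.2

Take $j$ large enough that $\ell\le v^{1/2}$. Every radius used then satisfies $\ell\le vR\le vR^b$ and $1/\tau\le R$.

**Steering.** Suppose that steering starts at time $t$, at distance $D$ from a point $p$ of depth at least $\delta$. If $a=1$, then

$$(n+1)(\theta_n-p)=n(\theta_{n-1}-p)+(Z_n-p).$$

The two vectors on the right point in opposite directions, and $\delta\le\|Z_n-p\|\le1$. Thus $w_n=(n+1)\|\theta_n-p\|$ satisfies $w_n\le\max(w_{n-1}-\delta,1)$. Arrival takes at most $(t+1)D/\delta+1$ steps. If $a<1$, it takes at most $vD+1$ steps. In both cases, the distance to $p$ never exceeds $\max(D,1/\tau)$, and it is at most $1/\tau$ after arrival.

**Parts (i) and (ii).** Count the return to $x$ as a visit at radius $R^*$. A visit at radius $R$ starts within $\sqrt dR+1/\tau$ of $x$, so $D\le3\sqrt dR$. This gives (ii).

The observations at one probe take at most $2vR^b$ steps. Hence a visit begun at time $t\ge\tau$ lasts at most $Ct\,\tau^{a-1}R^b/\delta$ steps. It increases $\log t$ by at most $C\tau^{a-1}R^b/\delta$. The function $K(R)$ is nondecreasing and the radii are geometric, so

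$$\log(S_j/\tau)\le C\,\tau^{a-1}K(R^*)^d\,(R^*)^b/\delta, \tag{10}$$

where $\delta$ is any lower bound on the depths of the targets. The right side is at most $C\tau^{a-1}q^{d+1}$. This is $o(j)$, and it is $o(1)$ if $a<1$. Since $2^jN_j^2\le N_j^3=N_{j+1}^{1/4}$, the bounds in (i) follow. Updates of the form (1) have length at most $1/n$. The remaining steps occur only when $a<1$, and have length at most $\tau^{-a}\le2n^{-a}$.

**Part (iii).** In a block of $m=\lceil vR^b/\ell\rceil$ observations, the mean noise has norm above $2\sigma/\sqrt m$ with conditional probability at most $1/4$. By the Azuma–Hoeffding inequality, this happens in at least half of the $\ell$ blocks with probability at most $e^{-\ell/8}$.

Otherwise, each coordinate of $\hat g(p)-\nabla G(p)$ has absolute value at most $2\sigma/\sqrt m+\Lambda/\tau$, so the probe is accurate to $\varepsilon_R$. For large $j$ there are at most $N_j$ possible probes. Thus $P_\tau(\mathcal E_j^c)\le N_je^{-\ell/8}\le1/N_{j+2}$.

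On $\mathcal E_j$, every set $\mathcal C_R$ that is formed contains $G$. It remains to show that $\mathcal C_1$ always has $\Delta$-diameter at most $\eta$ when $j$ is large.

Fix a ball $\mathcal B(z,r)\subset\Gamma$ and put $t=(1+\sqrt d)/(qr)$. For $y\in\Gamma$, the point $(1-t)y+tz$ has depth at least $(1+\sqrt d)/q$. Its nearest grid point at radius one therefore belongs to $\mathcal P_1$. So $\mathcal P_1$ is $O(1/q)$-dense in $\Gamma$, uniformly in $x$. Any $F,F'\in\mathcal C_1$ then satisfy

$$\sup_\Gamma\|\nabla F-\nabla F'\|\le2\varepsilon_1+O(\Lambda/q)\to0 .$$

Members with equal gradients have $\Delta=0$. Compactness of $\mathcal K$ now gives $\Delta(F,F')\le\eta$ for all large $j$. ∎

### A.3. Proof of Lemma 3.3

There is $r_0\in(0,\rho]$ such that, for all $F\in\mathcal K$,

$$\|x-\theta_G\|\le r_0\ \text{ and }\ \max_{1\le i\le\bar\nu}\|D^i(F-G)(x)\|\le r_0\quad\Longrightarrow\quad\Delta(F,G)\le\eta/2 . \tag{11}$$

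Indeed, a smooth model is compact in $C^{\bar\nu}$. If (11) failed for every $r_0$, a limit $F\in\mathcal K$ would match $\bar\nu$ derivatives of $G$ at $\theta_G$ and have $\Delta(F,G)\ge\eta/2$. But $\bar\nu\ge\nu(G)$ gives $\theta_F=\theta_G$, and then $\bar\nu\ge2$ gives $H_F=H_G$.

Let $B\ge2$ be a constant to be chosen, and let $R$ be the power of two in $[BR_\tau/2,BR_\tau)$. For large $j$, this radius lies in $[v^{-1/2},1]$. Since $\log v/\log(1/R)\to2\bar\nu-2+b$, we also have $\bar\nu\le K(R)\le2\bar\nu$. All grid points at radii up to $R$ have depth at least $\rho\ge1/q$, so none is omitted.

Suppose that the audit reaches radius $R$, and let $F\in\mathcal C_R$. On $\mathcal E_j$, the field $\phi=\nabla F-\nabla G$ has norm at most $2\varepsilon_R$ on the grid. Its Taylor polynomial of degree $\bar\nu-1$ at $x$ therefore has norm at most $2\varepsilon_R+CR^{\bar\nu}$ there.

For each $K\in[\bar\nu,2\bar\nu]$, the maximum over $K^{-1}\{-K,\dots,K\}^d$ is a norm on polynomials of degree at most $\bar\nu-1$. Rescaling and equivalence of norms give, for $0\le i\le\bar\nu-1$,

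$$\|D^i\phi(x)\|\le CR^{-i}\big(\varepsilon_R+R^{\bar\nu}\big)\le C\sqrt{\frac{\ell}{vR^{2\bar\nu-2+b}}}+CR\le\frac{C}{B}+CR .$$

The last step uses $\ell\le C\log\tau$, and these constants do not depend on $B$.

Choose $B$ large, and then $j$ large, so that the right side is at most $r_0$. By (11), $\mathcal C_R$ has $\Delta$-diameter at most $\eta$. It contains $G$, so the audit stops. Hence $R^*\le BR_\tau$.

Now (10), with $\delta=\rho$ and $K(R^*)\le2\bar\nu$, gives $\log(S_j/\tau)\le C\tau^{a-1}R_\tau^b\to0$. This proves the bound on $S_j-\tau$. Finally, $x$ has depth at least $1/q$, so the audit ends within $1/\tau$ of $x$. ∎

### A.4. Proof of Lemma 3.4

**Part (i).** Put $\phi_n=\nabla(G-F)(\theta_n)/\sigma_0$ and $I_N=\sum_{n=0}^{N-1}\|\phi_n\|^2$. Taylor's theorem gives $I_N\le C(1+J_N)$. For finite $N$, the likelihood ratio of $P_G$ to $P_F$, written in terms of the noise under $P_F$, is

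$$\mathcal L_N=\exp\Big(\sum_{n<N}\langle\phi_n,\xi_{n+1}/\sigma_0\rangle-\frac{I_N}2\Big).$$

The process $\mathcal L_N^2e^{-I_N}$ is a $P_F$-martingale with mean one. By the Cauchy–Schwarz inequality,

$$P_G(A\cap\{J_N\le t\})^2\le P_F(A)\,E_F\big[\mathcal L_N^2\,I\{J_N\le t\}\big]\le e^{C(1+t)}P_F(A).$$

Since $J_N\le J_\infty$, the inequality for $N=\infty$ holds for every event $A$ determined in finite time. The monotone class theorem extends it to all events of the run.

**Part (ii).** Consider the block $2^i\le n<2^{i+1}$. Let $\mu\le1$ be the maximum of $e_n$ over this block, and let $Q$ be the sum of $e_n^2$ over it. Within $h=\mu2^{ia}/(2L)$ steps of the maximizing index, $e_n\ge\mu/2$. Since $h\le2^{i-1}$, at least $h$ indices of the block have this property. Hence $Q\ge\mu^32^{ia}/(8L)$, and

$$\sum_{\text{block}}e_n^{2k-2}\le\mu^{2k-4}Q\le\big(8L2^{-ia}\big)^{(2k-4)/3}Q^{(2k-1)/3}.$$

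Raising this to the power $\alpha$ gives the bound

$$(8L2^{-ia})^{1-\alpha}Q\le16L\sum_{\text{block}}n^{-a(1-\alpha)}e_n^2 .$$

Sum over the blocks, using the subadditivity of $y\mapsto y^\alpha$. ∎

### A.5. Proof of Theorem 3.5

**Part (i).** We prove, for every $b\in(0,1]$ and with $R_n$ as in Lemma 3.3, that

$$Ee_n^2=O\Big(\frac{n^{a-1}R_n^{2+b}}{\log n}\Big),\qquad e_n=O\big(R_n+n^{-1/3}\big)\ \text{almost surely}. \tag{12}$$

For $b=1$, the first rate is $r_n(a,\nu(G))$. Since $R_n^{2+b}\ge n^{-a}\log n$ for large $n$, terms of order $1/n$ can be absorbed.

Let $N_j\le n<N_{j+1}$ with $j$ large. Write $\tau=\tau_j$, $S=S_j$ and $\mathcal E=\mathcal E_{j-1}\cap\mathcal E_j$. By Lemma 3.2, $P(\mathcal E^c)\le2/n$. Since $e_n\le1$, this event contributes $O(1/n)$.

Recall that $\tau$ is $\mathcal F_0$-measurable. For $N_j\le t\le\tau$ we have $S_{j-1}\le t^{1/4}$, so Lemma 3.1(i) gives

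$$E_0\big[e_t^2\,I\{\mathcal E_{j-1}\}\big]\le C(t^{-9/8}+t^{-1})\le C/t . \tag{13}$$

This settles the case $n\le\tau$. Now let $\tau<n$, and put $\mathcal A=\{e_\tau\le r_0\}$. There are three cases.

*Case 1: $\mathcal E\cap\mathcal A$ holds and $n>S$.* By Lemma 3.3, $S\le2\tau$ and $e_S\le e_\tau+1/\tau$. Lemma 3.1(i) gives

$$E_Se_n^2\le C(e_\tau^2+\tau^{-2})\,\tau/n+C/n .$$

By (13), this case contributes $O(1/n)$.

*Case 2: $\mathcal E\cap\mathcal A$ holds and $n\le S$.* Lemmas 3.2(ii) and 3.3 give

$$\tau\ge n/2,\qquad 0<n-\tau\le Cn^aR_n^b,\qquad e_n\le e_\tau+CR_n .$$

By (3) and $\log n\le12\log N_j$, the first two conditions hold with probability at most $Cn^{a-1}R_n^b/\log n$. Using (13) for $e_\tau$, this case contributes at most $C/n+Cn^{a-1}R_n^{2+b}/\log n$.

*Case 3: $\mathcal E\setminus\mathcal A$ holds.* By (13), $P_0(\mathcal E\setminus\mathcal A)\le C/\tau$. On this event, $S\le2^j\tau$ and Lemma 3.1(i) give

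$$E_Se_n^2\le C\min\{1,(2^j\tau/n)^{3/2}\}+C/n .$$

This bound is trivial when $n\le S$. By (3), the contribution is at most

$$\frac Cn+\frac{C}{\log N_j}\sum_{t\ge1}\frac{\min\{1,(2^jt/n)^{3/2}\}}{t^2}\le\frac Cn+\frac{C\,2^j}{n\log N_j}\le\frac Cn .$$

This proves the first bound in (12).

For the second bound, apply the Borel–Cantelli lemma. Almost surely, for all large $j$, the event $\mathcal E_j$ holds and the following tracking phase satisfies the bound in Lemma 3.1(ii). Then $e_n\le6n^{-1/3}$ for $N_j\le n\le\tau_j$, so Lemma 3.3 applies to audit $j$. During that audit, $n\le2\tau_j$ and $e_n\le6\tau_j^{-1/3}+CR_{\tau_j}$. At its end, $e_{S_j}\le7\tau_j^{-1/3}$. Lemma 3.1(ii) then gives $e_n\le Cn^{-1/3}$ until the next audit. This proves (12).

**Part (ii).** Put $k=\nu(G)$ and $\alpha=3/(2k-1)$. By minimality of the order, some $F\in\mathcal K$ with $\theta_F\ne\theta_G$ satisfies the hypothesis of Lemma 3.4. Suppose that $E_Ge_n^2=o(r_n(a,k))$.

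Let $A_N=\{e_N\le\|\theta_F-\theta_G\|/2\}$. Then $P_G(A_N)\to1$, while $P_F(A_N)=O(N^{-c_F})$. For small $c>0$, Lemma 3.4(i) with $t=c\log N$ gives

$$P_G(J_N\le c\log N)\to0 . \tag{14}$$

On the other hand, $n^{-a(1-\alpha)}r_n(a,k)=n^{-1}(\log n)^{\alpha-1}$. Hence

$$E_G\sum_{1\le n<N}n^{-a(1-\alpha)}e_n^2=o\big((\log N)^\alpha\big).$$

The variable $L=\max\{1,\sup_nn^a\|\theta_n-\theta_{n-1}\|\}$ is almost surely finite. By Lemma 3.4(ii), $J_N/\log N\to0$ in probability along powers of two. This contradicts (14). ∎

### A.6. Proof of Theorem 3.6 and Corollary 3.7

In the setting of Lemma 3.4, take $N=\infty$ and $A=\{J_\infty<\infty\}$. On $A$ we have $\theta_n\to\theta_G$. Part (i) of that lemma, with $t$ large, gives

$$P_G(J_\infty<\infty)>0\quad\Longrightarrow\quad P_F(\theta_n\to\theta_G)>0 . \tag{15}$$

**Necessity of (4).** Take $k=\nu$ and $F$ as in the proof of Theorem 3.5(ii). Consistency at $F$ and (15) force $\sum_ne_n^{2\nu-2}=\infty$, $P_G$-almost surely. Each violation of (4) makes this sum finite:

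- If $\beta>1-a(1-\alpha)$, then $\sum_nn^{-a(1-\alpha)}e_n^2$ has finite mean, and Lemma 3.4(ii) applies.
- If $(2\nu-2)\gamma>1$, the sum converges by the almost sure bound.
- If $\beta+(2\nu-4)\gamma>1$, then $\sum_nn^{-(2\nu-4)\gamma}e_n^2$ has finite mean. It dominates the sum up to a finite random factor.

Only the first argument uses the step exponent.

**Attainability.** Suppose that (4) holds strictly. Then there is $\gamma_0>\gamma$ with

$$\frac a{2\nu-1}\le\gamma_0<\frac1{2\nu-2},\qquad \beta<1-(2\nu-4)\gamma_0 .$$

Choose $a'\in[a,1]$ and $b\in(0,1]$ with $a'/(2\nu-2+b)=\gamma_0$. Run AOP with the parameters $a'$ and $b$. It has step exponent $a'$, and hence also step exponent $a$. By (12), it is consistent on $\mathcal K$. Up to logarithmic factors, its almost sure exponent at $G$ is $\gamma_0<1/3$, and its mean-square exponent is

$$1-a'+(2+b)\gamma_0=1-(2\nu-4)\gamma_0 .$$

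This proves Theorem 3.6.

**Corollary 3.7.** Lemma 3.4 applies with $k=3$ and $\alpha=3/5$. As above, either hypothesis gives $\sum_ne_n^4<\infty$, $P_G$-almost surely. The conclusion follows from (15).

For sharpness, let $F$ be smooth and regular, with $\bar\theta\ne\theta_F$ and $D^3F(\bar\theta)\ne0$. In the model $\{F,G\}$, we have $\nu(G)=3$ and $\nu(F)=1$. By (12), suitable parameters give AOP the exponent $\beta=1-2a/5$ at $G$, or any exponent $\gamma<1/4$. With the same parameters, it converges almost surely to $\theta_F$ under $F$. ∎

### A.7. Proof of Theorem 3.8

**The method.** Use $a=b=1$ and the models $\mathcal K_m$ of Section 2.1, with noise bound $m$. Let $V_m$ be the corresponding value of $V$, and take $\kappa_m=1/(4mV_m)$. Let $\rho_m$, $\eta_m$ and $j_0(m)$ be the resulting constants. Note that $\eta_m\to0$.

Choose $m(j)\uparrow\infty$ so slowly that, from the first audit on,

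$$\max\{j_0(m(j)),\ V_{m(j)},\ 1/\rho_{m(j)}\}\le j .$$

Audit $j$ and the tracking phase after it use the index $m(j)$. This defines an averaging method that depends only on $\Gamma$. For given $G$ and $\sigma$, Lemmas 3.1 and 3.2 apply for all large $j$.

**The current tracking phase.** Let $N_j\le n<N_{j+1}$, so that $j=O(\log\log n)$. By (3),

$$P(16^{-j}n<\tau_j<n)\le\frac{1+j\log16}{\log N_j}\to0 .$$

We discard this event, together with the failure of audit $j-1$ or audit $j$. Put $s=S_{j-1}$ if $n\le\tau_j$, and $s=S_j$ if $\tau_j\le16^{-j}n$. The choice between these cases is $\mathcal F_0$-measurable. In both, $s\le8^{-j}n$ for large $j$, and time $n$ belongs to the tracking phase begun at $s$. We claim that

$$e_s\,s^{3/4}n^{-1/4}=o_P(1). \tag{16}$$

In the first case, $s\le n^{1/4}$, so the left side is at most $n^{-1/16}$.

In the second case, Lemma 3.1(i) gives $e_{\tau_j}=O_P(j\tau_j^{-1/2})$. With probability tending to one, the starting point of the audit has depth at least $1/q$, and so $e_s\le e_{\tau_j}+1/\tau_j$. Since $s\le2^j\tau_j$, the left side of (16) is

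$$O_P\big(j\,2^{3j/4}(\tau_j/n)^{1/4}\big)=O_P(j\,2^{-j/4}).$$

**Linearization.** Let $F,\kappa,V,\rho$ be the reference and constants of this tracking phase. By Lemma 3.1(i) and (16),

$$D_n:=\sum_{t=s}^{n-1}E_se_t\le8e_ss^{3/4}n^{1/4}+8V\sqrt n=o_P(\sqrt n)+8V\sqrt n .$$

The indicator in $\zeta_{t+1}$ vanishes only if $e_t>\rho/2$. By Markov's inequality, the conditional expected number of such times is at most $2D_n/\rho$. Combining (6), (8) and Lemma 3.1(iii) gives

$$E_s\Big\|(n+1)(\theta_n-\theta_G)+H_F^{-1}\sum_{t=s+1}^n\xi_t\Big\|\le(s+1)e_s+\kappa D_n+3j^3n^{1/3}+V\sqrt{2D_n/\rho}.$$

Each term on the right is $o_P(\sqrt n)$. This follows from (16), from $\kappa V\to0$, and from $V,1/\rho\le j$.

Since $s\le8^{-j}n$, Doob's inequality gives $\sum_{t\le s}\xi_t=o_P(\sqrt n)$. Also $\sum_{t\le n}\xi_t=O_P(\sqrt n)$, and $H_F\to H_G$ in probability because $\eta_m\to0$. This proves (5).

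**The limit law.** By (5), $\theta_n\to\theta_G$ in probability. Mean-square continuity and the variance bound then give $E\|\xi_t-\nabla g(\theta_G,X_t)\|^2\to0$. These differences are martingale increments, so their sum up to time $n$ is $o_P(\sqrt n)$. The central limit theorem for the i.i.d. mean-zero vectors $\nabla g(\theta_G,X_t)$ completes the proof. ∎
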